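\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\lit}[1]{\mathit{#1}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Y}{\mathbf{Y}}

\title{The Temporal Properties Definable by\\ Guarded Open Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarded programs with generalized literals (GgPs) simulate computation tree logic under the open answer set semantics. We determine how far this simulation extends within the modal $\mu$-calculus. A program defining a property may use constants, auxiliary predicates of any arity, and extra universe elements. It must be correct in all its open answer sets and must admit every countable Kripke structure. We show that a sentence is definable in this sense iff it is equivalent to an alternating parity automaton in which no odd priority exceeds the priority of a box state. Loose guards give the same class.

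In particular, GgPs define sentences of arbitrarily high alternation depth. They cannot define the fairness property $\mathsf{AFG}\,p$, even on finite structures, which confirms, for this notion of simulation, the expectation of Heymans, Van Nieuwenborgh and Vermeir that GgPs do not simulate guarded fixed point logic. For an arbitrary set $L$ of infinite words, ``all paths lie in $L$'' is definable iff a deterministic B\"uchi automaton recognizes $L$. It is definable without generalized literals iff $L$ is a regular safety language.
\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Open Domains, Guarded Logics, Modal $\mu$-Calculus

\section{Introduction}

In open answer set programming, the rules
\[
\lit{af}(S)\gets p(S),\qquad
\lit{af}(S)\gets \lit{state}(S),\,[\forall T\cdot \lit{next}(S,T)\Rightarrow \lit{af}(T)]
\]
derive $\lit{af}(s)$ exactly when every path from $s$ reaches $p$, i.e., when $\mathsf{AF}\,p$ holds at $s$. The bracketed \emph{generalized literal} inspects all successors, and the minimality of answer sets forbids postponing $p$ forever. Suppose we want instead that every path eventually \emph{stays} in $p$, written $\mathsf{AFG}\,p$. There is an obvious plan. Since the universe is open, a program can guess a well-founded relation on new elements and assign these elements to states as ranks. It remains to check that ranks never increase along an edge, and that they decrease after each $\neg p$-state. That check is not a guarded rule. We show that no other choice of auxiliary predicates and elements succeeds, and we identify all $\mu$-calculus properties for which some choice does.

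Guarded programs with generalized literals (GgPs) were introduced by Heymans, Van Nieuwenborgh and Vermeir \cite{HVV}. They simulate computation tree logic (CTL) by GgPs, and give translations between GgPs, Datalog \textsc{lite} \cite{GGV}, and the alternation-free part of guarded fixed point logic $\mu$GF \cite{GW}. In their conclusions they suggest that GgPs are too weak to simulate all of $\mu$GF, because answer sets provide no recursion through negation. They also suggest that generalized literals add expressive power. Reductions between satisfiability problems cannot settle either point, since all the problems concerned are 2-\textsc{exptime}-complete. We therefore consider simulations that preserve the structure being described, as their CTL simulation does. A program \emph{defines} a property if its goal predicate holds only at states with the property, and if every countable Kripke structure occurs in an open answer set in which all such states are goals. The rest of the open answer set is unrestricted.

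Our main result, Theorem~\ref{th:main}, is that a $\mu$-calculus sentence is definable by a GgP iff it is equivalent to a \emph{box-B\"uchi automaton}. This is an alternating parity automaton in which no odd priority exceeds the priority of a box state. Plays with infinitely many box moves are thus decided by a B\"uchi condition, while the other plays may use any parity condition. The lower bound also covers loose guards on rules and generalized literals, an extension proposed in \cite{HVV}. So fixed point alternation is not in itself the obstacle: definable sentences occur arbitrarily high in the alternation hierarchy.

For path properties the boundary is explicit. The property $\mathsf{AFG}\,p$, which $\mu$GF expresses with one alternation, is not definable even on finite structures (Theorem~\ref{th:afg}). Over countable structures, ``all paths lie in $L$'' is definable iff $L$ is a deterministic B\"uchi language, and it is definable without generalized literals iff $L$ is a regular safety language (Theorem~\ref{th:paths}). Hence the simulation in \cite{HVV} cannot be extended to CTL with fairness constraints, and its generalized literal cannot be removed.

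The closest earlier results concern \emph{monadic} auxiliary predicates on the given structure. Rabin \cite{Rabin} showed that no B\"uchi tree automaton recognizes $\mathsf{AFG}\,p$. Kupferman, Safra and Vardi \cite{KSV} showed, for regular $L$, that such an automaton recognizes ``all paths lie in $L$'' iff $L$ is a deterministic B\"uchi language. Recently, Benerecetti et al.\ \cite{BDM} characterized the deterministic B\"uchi and safety cases on binary trees by dynamic logics and weak monadic logics. Janin and Lenzi \cite{JL} proved that the bisimulation-invariant part of monadic $\Sigma_2$ is the B\"uchi, or $\nu\mu$, level of the $\mu$-calculus. These lower bounds do not transfer to GgPs, whose auxiliary predicates may relate distant states and new elements. Indeed, on binary trees with marked directions, every $\mu$-calculus sentence agrees with a definable one (Corollary~\ref{cor:depth}).

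Our lower bounds come from gluing open answer sets together at single elements. Such gluing is familiar from the model theory of guarded logics \cite{ABN}, but here it can destroy minimality. We show that a B\"uchi condition on finitely many colours suffices to preserve minimality. The parts being glued need not form a regular family of trees, so we then enlarge that family to a regular one without affecting the sentence being defined.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:upper} translates box-B\"uchi automata to programs. Section~\ref{sec:amalgam} develops the gluing construction, and Section~\ref{sec:lower} uses it for the converse translation. Section~\ref{sec:paths} treats path properties, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Open Answer Set Programming}

We use the semantics of \cite{HVV}. Terms are variables or constants. An atom is \emph{regular} if it is not an equality, and a \emph{literal} is an atom $a$ or its negation $\naf a$. A \emph{generalized literal} has the form $\forall\Y\cdot\xi\Rightarrow b$, where the antecedent $\xi$ is a boolean combination of atoms and the consequent $b$ is an atom. In a \emph{rule} $\alpha\gets\beta$, the head $\alpha$ is a finite disjunction of literals. At most one of them is positive, and that one must be regular. The body $\beta$ is a finite conjunction of literals and generalized literals. A rule $q(\mathbf t)\lor\naf q(\mathbf t)\gets{}$ is \emph{free}. A \emph{program} $P$ is a finite set of rules, and $C$ always denotes its set of constants.

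A set of atoms \emph{guards} a set of variables if any two distinct ones among these variables occur together in one of the atoms. A rule is \emph{loosely guarded} if
\begin{itemize}
\item its positive body atoms guard its free variables, and
\item the antecedent of each of its generalized literals is a conjunction whose atomic conjuncts guard all variables of that generalized literal, free or bound.
\end{itemize}
It is \emph{guarded} if in each case a single one of these atoms contains all the variables concerned. A program is an \emph{LGgP} (a \emph{GgP}) if its non-free rules are loosely guarded (guarded). If it has no generalized literals, we call it an \emph{LGP} (a \emph{GP}).

Let $U\supseteq C$ be a non-empty countable set and $M$ a set of ground regular atoms over $U$. Equality is interpreted as identity. To form the \emph{reduct}, ground $P$ with $U$ and keep the instances whose negative head literals are false in $M$ and whose negative body literals are true in $M$. Delete these negative literals. Replace each generalized literal by all instances of its consequent for which the antecedent is true in $M$. The pair $(U,M)$ is an \emph{open answer set} if $M$ is the least model of the reduct.

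We reformulate this in the style of well-supported models \cite{Fages}. Write $g(\mathbf u)$ for the generalized literal $g$ of $P$ with its free variables instantiated by $\mathbf u$, and call $\mathbf u$ its arguments. An \emph{item} of $(U,M)$ is an atom in $M$ or an expression $g(\mathbf u)$ that is true in $(U,M)$. The \emph{premises} of an item $g(\mathbf u)$ are the regular atoms that replace it in the reduct. A ground rule is \emph{active} if its body is true and its negative head literals are false. Its \emph{premises} are its positive regular body atoms and its generalized literals.

\begin{lemma}\label{lem:rank}
$(U,M)$ is an open answer set of $P$ iff
\begin{enumerate}
\item[(a)] every active rule has a positive head atom, and that atom is in $M$; and
\item[(b)] there is a map $\rho$ from items to ordinals such that each item $g(\mathbf u)$ has greater rank than its premises, and each atom in $M$ is the positive head of an active rule whose premises have smaller rank.
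\end{enumerate}
\end{lemma}
\begin{proof}
The rules of the reduct whose bodies hold in $M$ are those that come from active rules. So (a) says that $M$ is a model of the reduct. Given (b), induction on $\rho$ puts each atom of $M$ in every model of the reduct.

Conversely, let $M$ be the least model, with transfinite stages $T^\eta$ of the immediate consequence operator.\footnote{Section 5 of \cite{HVV} states that the finite stages suffice. With generalized literals this fails: in the opening example, take a $\neg p$-state whose $n$-th successor needs $n$ steps to reach $p$. We do not use that statement.} Give the atoms in $T^{\eta+1}\setminus T^\eta$ rank $2\cdot\eta+1$. Give $g(\mathbf u)$ rank $2\cdot\eta$, for the least $\eta$ such that $T^\eta$ contains its premises.
\end{proof}

We call such a triple $\M=(U,M,\rho)$ a \emph{ranked answer set}.

\subsection{Structures and Automata}

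Let $\lit{AP}$ be a finite set of propositions and $\Sigma=2^{\lit{AP}}$. As in \cite{HVV}, a \emph{structure} $K=(V,R,\lambda)$ has a countable set $V$ of states, an edge relation $R$ in which every state has a successor, and a labelling $\lambda:V\to\Sigma$. For $a\in\Sigma$, the formula $\hat a$ is the conjunction of propositions and negated propositions that describes $a$. Trees are rooted, unordered and countable.

An \emph{alternating parity automaton} $\A=(Q,q_0,\delta,\Omega)$ has a finite set $Q$ of states and priorities $\Omega:Q\to\mathbb N$. Each $\delta(q)$ is one of
\[
p,\qquad \neg p,\qquad \textstyle\bigvee H,\qquad \bigwedge H,\qquad \Diamond r,\qquad \Box r,
\]
with $p\in\lit{AP}$, $H\subseteq Q$ and $r\in Q$. The acceptance game has positions $(s,q)\in V\times Q$. At $p$ or $\neg p$ the play ends, and Eve wins iff the formula holds at $s$. At $\bigvee H$ Eve, and at $\bigwedge H$ Adam, moves to some $(s,r)$ with $r\in H$. At $\Diamond r$ Eve, and at $\Box r$ Adam, moves to some $(t,r)$ with $(s,t)\in R$. A player who cannot move loses. Eve wins an infinite play iff it satisfies the \emph{parity condition}: the greatest priority seen infinitely often is even. The automaton accepts $(K,s)$ if Eve wins from $(s,q_0)$.

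These automata have the same expressive power as sentences of the modal $\mu$-calculus \cite{Wilke}. Eve has a single positional strategy that wins from all her winning positions \cite{EJ}.

\begin{definition}
$\A$ is a \emph{box-B\"uchi automaton} if $\Omega(q)\ge\Omega(r)$ whenever $\delta(q)$ is a box formula and $\Omega(r)$ is odd.
\end{definition}

Read as a system of fixed point equations, such an automaton has all its box equations in an outermost $\nu$-block or in the $\mu$-block directly inside it. Any number of alternating blocks may follow.

We need two normal forms from the literature. A \emph{cover automaton} $(Q,q_0,\Delta,\Omega)$ has transitions $\Delta\subseteq Q\times\Sigma\times2^Q$. At $(s,q)$, Eve picks $(q,\lambda(s),H)\in\Delta$ and a relation $W$ whose first projection is the set of successors of $s$ and whose second projection is $H$. Adam picks the next position from $W$. Infinite plays are decided by the parity condition.

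\begin{theorem}[\cite{JW}]\label{th:cover}
Every $\mu$-calculus sentence is equivalent to a cover automaton.
\end{theorem}

A \emph{tree automaton} has finitely many states with priorities, an initial state, and finitely many transitions $(q,c,(q_1,\dots,q_k),B)$, where $c$ is a letter, $k\geq0$, and $B$ is a set of states. An accepting run assigns a state to each node of a tree, with the initial state at the root, such that every infinite path satisfies the parity condition. Moreover, each node must have a transition for its state $q$ and letter $c$ such that $k$ distinct children carry $q_1,\dots,q_k$ and all other children carry states in $B$.

\begin{theorem}[\cite{Wal}; see also \cite{JL}]\label{th:mso}
Every class of trees over a finite alphabet that is definable in monadic second-order logic (MSO) is recognized by a tree automaton. No bound on branching is assumed.
\end{theorem}

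\subsection{Definability}

A \emph{property} is a class of pairs $(K,s)$ closed under bisimulation. Programs have distinguished predicates $\lit{state}$, $\lit{next}$, $\lit{goal}$, and $p$ for $p\in\lit{AP}$. All are unary except the binary $\lit{next}$. For an open answer set $(U,M)$, let $K(M)$ be the labelled graph that $\lit{next}$ and the predicates $p$ induce on $\{u\mid\lit{state}(u)\in M\}$.

\begin{definition}\label{def:defines}
$P$ \emph{defines} the property $\Phi$ if the following hold.
\begin{enumerate}
\item[(S)] If $(U,M)$ is an open answer set and $\lit{goal}(s)\in M$, then $K(M)$ is a structure, $s$ is one of its states, and $(K(M),s)\in\Phi$.
\item[(C)] For every structure $K$ there is an open answer set $(U,M)$ with $K(M)\cong K$ in which $\lit{goal}$ holds at all states that have $\Phi$.
\end{enumerate}
\end{definition}

\begin{example}
The program for a CTL formula $\varphi$ in Section 9 of \cite{HVV} has a predicate $[\varphi]$ that holds exactly where $\varphi$ does. After adding $\lit{state}(S)\gets S=S$ and $\lit{goal}(S)\gets[\varphi](S)$, it defines $\varphi$.
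\end{example}

A state $x$ of $K(M)$ is \emph{plain} if the part of $K(M)$ reachable from $x$ is a tree with root $x$ that contains no constant.

\begin{lemma}\label{lem:plain}
Let $P$ define $\Phi$, and let $T$ be a tree structure whose root has $\Phi$. Then some open answer set has a plain goal state that generates a copy of $T$.
\end{lemma}
\begin{proof}
Apply (C) to $|C|+1$ disjoint copies of $T$. One of them contains no constant.
\end{proof}

\section{Box-B\"uchi Automata via Guarded Programs}\label{sec:upper}

To simulate an automaton, a program guesses the positions that Eve's strategy reaches and checks that her strategy wins. The usual witnesses for this are tuples of ordinals \cite{SE}. We instead keep registers that remember where each odd priority was last seen. A diamond move can carry the registers along, because the program may guess a guard for the chosen successor. A box move has only $\lit{next}$ as its guard. In a box-B\"uchi automaton, that is exactly when the old register contents can be discarded.

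\begin{theorem}\label{th:upper}
The property recognized by a box-B\"uchi automaton $\A$ is defined by a GgP of size polynomial in $\A$ and $\lit{AP}$. If $\A$ has no odd priorities, the program is a GP.
\end{theorem}
\begin{proof}
Let $O$ be the set of states of odd priority, $\Y=(Y_r)_{r\in O}$ a tuple of variables, and $\bot$ a constant. For $q\in Q$, let $\Y^q$ be the tuple whose entry at $r$ is
\[
S\ \text{ if } r=q,\qquad \bot\ \text{ if } r\ne q\text{ and }\Omega(r)\le\Omega(q),\qquad Y_r\ \text{ otherwise.}
\]
The program has free rules, with distinct variables as arguments, for $\lit{next}$, $\lit{goal}$, $\lit{aux}$, all $p\in\lit{AP}$, and all $\lit{at}_q$ with $q\in Q$. It also has the rules
\begin{gather*}
\lit{state}(S)\gets S=S,\ S\neq\bot\qquad\qquad \gets\lit{next}(S,\bot)\qquad\qquad\gets\lit{goal}(\bot)\\
\lit{succ}(S)\gets\lit{next}(S,T)\qquad\qquad\gets\lit{state}(S),\ \naf\lit{succ}(S)\\
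\gets\lit{goal}(S),\ \naf\lit{at}_{q_0}(S,\bot,\dots,\bot).
\end{gather*}
For each $q\in Q$ we add rules according to $\delta(q)$:
\[
\begin{array}{ll}
p: & \gets\lit{at}_q(S,\Y),\ \naf p(S)\\[2pt]
\neg p: & \gets\lit{at}_q(S,\Y),\ p(S)\\[2pt]
\bigvee H: & \gets\lit{at}_q(S,\Y),\ \{\naf\lit{at}_r(S,\Y^q)\mid r\in H\}\\[2pt]
\bigwedge H: & \gets\lit{at}_q(S,\Y),\ \naf\lit{at}_r(S,\Y^q)\qquad\text{for each }r\in H\\[2pt]
\Diamond r: & \lit{ok}_q(S,\Y)\gets\lit{aux}(S,\Y,T),\ \lit{next}(S,T),\ \lit{at}_r(T,\Y^q)\\
 & \gets\lit{at}_q(S,\Y),\ \naf\lit{ok}_q(S,\Y)\\[2pt]
\Box r: & \lit{box}_q(S)\gets\lit{at}_q(S,\Y)\\
 & \gets\lit{next}(S,T),\ \lit{box}_q(S),\ \naf\lit{at}_r(T,\Y^q).
\end{array}
\]
Finally, for $r\in O$, and with $q$ ranging over the states of the same priority as $r$, we add
\begin{align*}
\lit{link}_{r,q}(Y_r,S)&\gets\lit{at}_q(S,\Y),\ Y_r\ne\bot\qquad\text{for each }q\\
\lit{wf}_r(S)&\gets\lit{state}(S),\ \{[\forall T\cdot\lit{link}_{r,q}(S,T)\Rightarrow\lit{wf}_q(T)]\}_q\\
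&\gets\lit{state}(S),\ \naf\lit{wf}_r(S).
\end{align*}
If $q$ is a box state, then $\Y^q$ contains only $S$ and $\bot$, so $\lit{next}(S,T)$ guards the box constraint. The other non-free rules are guarded by their first body atom.

For (S), take a ranked answer set containing $\lit{goal}(s_0)$. The first group of rules makes $K(M)$ a structure with state $s_0$. Along a play $(s_n,q_n)_{n\geq0}$, let $\mathbf y_0=(\bot,\dots,\bot)$, and obtain $\mathbf y_{n+1}$ from $\Y^{q_n}$ by substituting $s_n,\mathbf y_n$ for $S,\Y$. The constraints let Eve maintain $\lit{at}_{q_n}(s_n,\mathbf y_n)\in M$, and then she loses no finite play.

Suppose the greatest priority seen infinitely often in such a play is an odd number $k$. Let $n<n'$ be consecutive visits to priority $k$ after the last visit to a greater priority. Register $q_n$ still holds $s_n$ at time $n'$, so $\lit{link}_{q_n,q_{n'}}(s_n,s_{n'})\in M$. The atom $\lit{wf}_{q_n}(s_n)$ is in $M$ and heads only one ground rule. Hence $\rho(\lit{wf}_{q_n}(s_n))>\rho(\lit{wf}_{q_{n'}}(s_{n'}))$. This gives an infinite descending sequence of ordinals, which is impossible.

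For (C), take $K=(V,R,\lambda)$ and a positional strategy $f$ that wins from all of Eve's winning positions. Let $U=V\cup\{\bot\}$, interpret $\lit{next}$ and the propositions as in $K$, and let $\lit{aux}$ hold everywhere. Let $\lit{goal}$ hold at the accepted states. Put $\lit{at}_q(s,\mathbf y)$ in $M$ if some finite play that starts at a goal state in $q_0$ and follows $f$ ends in $(s,q)$ with registers $\mathbf y$. Let each $\lit{wf}_r$ hold on $V$, and compute the other predicates from their non-recursive rules. All rules are satisfied.

If $\lit{link}_{r,q}(s,t)\in M$, then a non-empty play following $f$ leads from the winning position $(s,r)$ to $(t,q)$, and its greatest priority is the odd number $\Omega(r)=\Omega(q)$. Since $f$ is positional, an infinite chain of links would concatenate to a play that follows $f$ and is lost by Eve. So the links are well-founded, and the $\lit{wf}$-atoms can be ranked as Lemma~\ref{lem:rank} requires.
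\end{proof}

\begin{corollary}\label{cor:depth}
On full binary trees in which a proposition $l$ marks the left children, every $\mu$-calculus sentence agrees with one that is definable by a GgP. No level of the alternation hierarchy contains, up to equivalence, all definable sentences.
\end{corollary}
\begin{proof}
In negation normal form, replace each $\Box\psi$ by $\Diamond(l\land\psi)\land\Diamond(\neg l\land\psi)$. The result has an automaton without box states, so Theorem~\ref{th:upper} applies. The second claim follows because the alternation hierarchy is strict on binary trees \cite{Arnold}.
\end{proof}

\section{Amalgams of Open Answer Sets}\label{sec:amalgam}

In this section $P$ is a fixed LGgP. We give conditions under which a union of open answer sets of $P$ is again one.

\begin{definition}
A \emph{patchwork} is a non-empty countable family of ranked answer sets $(U_i,M_i,\rho_i)$, called \emph{patches}, such that
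\begin{enumerate}
\item[(P1)] patches $i$ and $j$ have the same items with all arguments in $U_i\cap U_j$;
\item[(P2)] every finite set of elements, any two of which lie in a common patch, lies in a single patch.
\end{enumerate}
Its \emph{union} is $(\bigcup U_i,\bigcup M_i)$. We write $a\succ b$ if $a$ and $b$ are items of some patch $i$ with $\rho_i(a)>\rho_i(b)$.
\end{definition}

\begin{lemma}\label{lem:union}
The union of a patchwork is an open answer set if there is no infinite sequence $a_0\succ a_1\succ\cdots$. If $P$ is an LGP, the union is always an open answer set.
\end{lemma}
\begin{proof}
Let $(U,M)$ be the union. By (P1), an atom over $U_i$ is in $M$ iff it is in $M_i$. By (P2), if an assignment makes a set of atoms true in $M$, then the values of the variables guarded by that set lie in one patch.

For $\mathbf u$ over $U_i$, we claim that $g(\mathbf u)$ is true in the union iff it is true in patch $i$. A counterexample in patch $i$ is one in the union. A counterexample in the union makes the antecedent true, so it lies, together with $\mathbf u$, in some patch $j$. Then $g(\mathbf u)$ is not an item of patch $j$, and by (P1) it is not an item of patch $i$.

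Thus a ground rule over $U_i$ is active in the union iff it is active in patch $i$. Every active rule of the union lies over some $U_i$: a non-free rule because of its guard, and a free rule because its atom is in $M$. This proves (a) of Lemma~\ref{lem:rank}.

For (b), give the items of the patches their ordinal rank in the well-founded relation $\succ$, and give any other item rank $0$. An atom $a\in M_i$ keeps its supporting rule from patch $i$, whose premises $b$ satisfy $a\succ b$. A premise $b$ of $g(\mathbf u)$ comes from a true instance of the antecedent. That instance lies in some patch, where $g(\mathbf u)$ is an item with premise $b$. So $g(\mathbf u)\succ b$.

If $P$ is an LGP, number the patches instead. Rank an atom $a$ by the pair $(i,\rho_i(a))$, ordered lexicographically, where $i$ is the first patch containing $a$. The supporting rule of $a$ in that patch has premises of smaller rank.
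\end{proof}

We glue patches at elements that look alike. Let $*$ be a new symbol. A \emph{pattern} is a regular atom or an expression $g(\mathbf t)$ with all arguments in $C\cup\{*\}$. Let $E$ be the finite set of patterns in which $*$ occurs. We write $e[x]$ for the pattern $e$ with $*$ replaced by $x$. In a ranked answer set, the \emph{type} $\tp(x)$ of $x\in U\setminus C$ is the set of all patterns $e$ for which $e[x]$ is an item, totally preordered by $\rho(e[x])$. There are finitely many types.

\begin{definition}
A \emph{tree amalgam} consists of a tree $I$ and a ranked answer set for each $i\in I$. Each non-root $i$, with parent $j$, has an \emph{entry} $x_i\in U_i\setminus C$ and a \emph{port} $y_i\in U_j\setminus C$ of the same type. If $j$ is not the root, we require $y_i\ne x_j$. The universes are first made disjoint apart from $C$, and then each $x_i$ is identified with $y_i$.
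\end{definition}

Two patches of a tree amalgam share $C$ and at most one further element, which has the same type in both. Since types include the patterns without $*$, all patches have the same items over $C$. This gives (P1). The patches containing a given element form a connected subset of $I$. Finitely many pairwise intersecting connected subsets of a tree have a common node, which gives (P2).

A \emph{thread} is a sequence of non-root patches $i_0,i_1,\dots$, each the parent of the next, with patterns $e_n\in E$ such that
\[
\rho_{i_n}(e_n[x_{i_n}])>\rho_{i_n}(e_{n+1}[y_{i_{n+1}}])\qquad\text{for all }n.
\]
Here and below, an inequality between ranks includes the assertion that both expressions are items.

\begin{lemma}\label{lem:thread}
A tree amalgam with an infinite sequence $a_0\succ a_1\succ\cdots$ has a thread.
\end{lemma}
\begin{proof}
Two total preorders that agree on the intersection of their domains are both induced by one total preorder on the union. Add patches one at a time, each after its parent. Equality of types then shows that the rank orders of any finite set of patches are induced by a single total preorder. Therefore
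\begin{equation}\label{eq:conservative}
\text{if }k<k'\text{ and }a_k,a_{k'}\text{ are items of patch }j,\text{ then }\rho_j(a_k)>\rho_j(a_{k'}).
\end{equation}
So each patch contains $a_k$ for only finitely many $k$. After dropping an initial segment, we may assume that no $a_k$ is in the root patch. In particular, every $a_k$ has an argument outside $C$.

Let $I_k$ be the set of patches containing $a_k$. By (P1), these are the patches that contain its arguments, so $I_k$ is connected. Moreover $I_k$ meets $I_{k+1}$. We define a walk in $I$, starting at any $j_0\in I_0$. Given $j_n$, let $k_n$ be the greatest $k$ with $j_n\in I_k$. The sets $I_k$ with $k>k_n$ all lie in one component of $I\setminus\{j_n\}$. Let $j_{n+1}$ be the neighbour of $j_n$ in that component. Since $I_{k_n}$ contains $j_n$ and meets that component, it contains $j_{n+1}$. So $k_{n+1}$ is defined and $k_{n+1}\geq k_n$.

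Each step goes towards all $I_k$ with $k$ sufficiently large, so the walk never reverses an edge. From some point on it therefore goes from parent to child. For such $n$, the item $a_{k_n}$ is common to $j_n$ and its child $j_{n+1}$, so it equals $e_{n+1}[x_{j_{n+1}}]$ for some $e_{n+1}\in E$. Consecutive items of this form are distinct, because a port differs from the entry of the patch in which it lies. Hence $k_n<k_{n+1}$, and (\ref{eq:conservative}), applied in patch $j_{n+1}$, gives the thread inequality.
\end{proof}

Threads can be excluded by the breakpoint construction of Miyano and Hayashi \cite{MH}. For elements $x,y\notin C$ of a ranked answer set and $Z\subseteq E$, put
\[
\step(Z,x,y)=\begin{cases}E&\text{if }Z=\emptyset,\\
\{e'\in E\mid\rho(e[x])>\rho(e'[y])\text{ for some }e\in Z\}&\text{otherwise.}\end{cases}
\]
A \emph{colour} is a pair $(\tau,Z)$ of a type and a subset of $E$. It is \emph{clear} if $Z=\emptyset$. Let $\Col$ be the finite set of colours.

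\begin{lemma}\label{lem:clear}
Let $u_0,u_1,\ldots\notin C$ be elements of one ranked answer set, and let $Z_{n+1}=\step(Z_n,u_n,u_{n+1})$ for all $n$. Then infinitely many $Z_n$ are empty.
\end{lemma}
\begin{proof}
Otherwise, for all large $n$, the greatest rank of an item $e[u_n]$ with $e\in Z_n$ exists and strictly decreases with $n$.
\end{proof}

\begin{theorem}\label{th:glue}
Suppose the non-root patches of a tree amalgam carry sets $Z_i\subseteq E$ such that
\begin{enumerate}
\item if the parent $j$ of $i$ is not the root, then $Z_i=\step(Z_j,x_j,y_i)$, computed in patch $j$;
\item on every infinite branch of $I$, infinitely many $Z_i$ are empty.
\end{enumerate}
Then the union is an open answer set.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:union} and~\ref{lem:thread}, it suffices to exclude threads. Given a thread, choose $n$ with $Z_{i_n}=\emptyset$. Then $e_{n+1}\in E=Z_{i_{n+1}}$. By induction, $e_k\in Z_{i_k}$ for all $k>n$, contradicting the second condition.
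\end{proof}

\section{Guarded Programs via Box-B\"uchi Automata}\label{sec:lower}

Let the LGgP $P$ define the $\mu$-calculus sentence $\varphi$. We construct a box-B\"uchi automaton for $\varphi$. Ideally, it would check that its input is bisimilar to an amalgam as in Theorem~\ref{th:glue}. However, a finite automaton need not be able to recognize the coloured trees that occur inside open answer sets. We therefore also admit trees that an automaton for $\neg\varphi$ cannot tell apart from them. This is an instance of the composition method; a similar saturation for substitutions into infinite trees is used in \cite{CDDMS}.

\subsection{Pieces and Composites}

Fix a cover automaton $\mathcal N=(Q,q_0,\Delta,\Omega)$ for $\neg\varphi$, using Theorem~\ref{th:cover}. A \emph{piece} is a tree in which each node $y$ has a letter $\lambda(y)\in\Sigma$ and a colour $\kappa(y)\in\Col$. A \emph{partial run} on a piece assigns to each node a state $r(y)\in Q$ and a set $H(y)\subseteq Q$ such that
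\[
\bigl(r(y),\ \lambda(y),\ \{r(z)\mid z\text{ a child of }y\}\cup H(y)\bigr)\in\Delta
\]
and $r$ satisfies the parity condition on every infinite path. The set $H(y)$ holds the states reserved for children that will be attached later.

Let $m(y)$ be the greatest priority on the path from the root to $y$, both included. The \emph{summary} of the partial run is
\[
\bigl(r(\text{root}),\ \{(\kappa(y),H(y),m(y))\mid y\text{ a node}\}\bigr).
\]
The \emph{profile} of a piece is the set of summaries of its partial runs. There are finitely many summaries, and the existence of a partial run with a given summary is expressible in MSO. So there are finitely many profiles, and the pieces of each profile form an MSO-definable class.

Open answer sets supply pieces as follows. Let $x$ be a plain state of a ranked answer set $\M$.
\begin{itemize}
\item If $x$ is a goal, $t(\M,x)$ is the tree generated by $x$, with each node $w$ coloured $(\tp(w),E)$.
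\item For $Z\subseteq E$ and a child $y$ of $x$, $t(\M,x,Z,y)$ is the tree generated by $y$, with each node $w$ coloured $(\tp(w),\step(Z,x,w))$. Let $\Gamma(\M,x,Z)$ be the set of profiles of these pieces as $y$ varies.
\end{itemize}
Letting $\M$ and $x$ vary, define $\Pi_0$ as the set of profiles of the pieces $t(\M,x)$, and put
\[
\mathcal S_\kappa=\{\Gamma(\M,x,Z)\mid(\tp(x),Z)=\kappa\}\qquad(\kappa\in\Col).
\]

\begin{definition}
A \emph{composite} $D$ is a tree labelled by $\Sigma\times\Col$ whose edges are divided into \emph{inner} and \emph{outer} ones. Its pieces are its components under inner edges. For a node $u$, let $\Gamma(u)$ be the set of profiles of the pieces rooted at outer children of $u$. The composite is \emph{legal} if
\begin{enumerate}
\item[(L1)] the piece at the root has its profile in $\Pi_0$;
\item[(L2)] $\Gamma(u)\in\mathcal S_{\kappa(u)}$ for every node $u$;
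\item[(L3)] on every path with infinitely many outer edges, infinitely many of these leave a node of clear colour.
\end{enumerate}
$D$ \emph{covers} $(K,s)$ if some map $h:D\to K$ sends the root to $s$, preserves letters and edges, and maps the outer children of each node $u$ onto the successors of $h(u)$.
\end{definition}

\subsection{The Characterization}

We show that being covered by a legal composite is a box-B\"uchi property, and that it is equivalent to $\varphi$.

\begin{lemma}\label{lem:automaton}
Some box-B\"uchi automaton accepts exactly the pairs $(K,s)$ that are covered by a legal composite.
\end{lemma}
\begin{proof}
For each profile $\pi$, Theorem~\ref{th:mso} gives a tree automaton $\mathcal T_\pi$, with initial state $\iota_\pi$, for the pieces of profile $\pi$. Take their state sets disjoint and their priorities at most $2d$. Our automaton has all these states, an initial state $\lit{init}$ of priority $0$, and a state $X_\kappa$ for each colour. Its transitions are
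\begin{align*}
\delta(\lit{init})&=\bigvee_{\pi\in\Pi_0}\iota_\pi,\\
\delta(q)&=\bigvee_{(q,(a,\kappa),(q_1,\dots,q_k),B)}\bigl(\hat a\land X_\kappa\land\Diamond q_1\land\dots\land\Diamond q_k\bigr),\\
\delta(X_\kappa)&=\bigvee_{\Gamma\in\mathcal S_\kappa}\Bigl(\bigwedge_{\pi\in\Gamma}\Diamond\iota_\pi\ \land\ \Box\bigvee_{\pi\in\Gamma}\iota_\pi\Bigr),
\end{align*}
where the second disjunction ranges over the tree automaton transitions from $q$. Each occurrence of a proper subformula that is not already a state becomes a new state. It has priority $2d+1$ if it is a box formula, and $0$ otherwise. The state $X_\kappa$ has priority $2d+2$ if $\kappa$ is clear, and $2d+1$ otherwise. This is a box-B\"uchi automaton.

Suppose a legal composite covers $(K,s)$ via $h$. On each piece, fix an accepting run of the tree automaton for its profile. Eve keeps track of a node $u$ such that the play is at $h(u)$, starting with the root by (L1). In the state that the run assigns to $u$, she picks the transition used at $u$, and she answers $\Diamond q_i$ with the corresponding inner child. In $X_{\kappa(u)}$ she picks $\Gamma(u)$, as (L2) allows. She answers $\Diamond\iota_\pi$ with an outer child whose piece has profile $\pi$. If Adam uses the box to move to $v$, she takes an outer child mapped to $v$ and picks the profile of its piece. An infinite play follows a path of the composite. If that path ends up in one piece, Eve wins because the run on that piece is accepting. Otherwise she wins by (L3).

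Conversely, fix a winning strategy for Eve. As nodes of a composite take the finite plays that follow it and end in a position $(v,q)$ with $q$ a state of some $\mathcal T_\pi$. Order them by extension. Map such a node to $v$, and label it with the pair $(a,\kappa)$ of the transition Eve picks there. Then $a=\lambda(v)$, since Adam could challenge $\hat a$. Call an edge outer if the play passes through some $X_\kappa$ along it.

Each piece starts in some $\iota_\pi$ and carries a run of $\mathcal T_\pi$ in which a node has exactly the $k$ children listed by its transition. This run is accepting, because its infinite paths are tails of plays won by Eve. So the piece has profile $\pi$, and (L1) follows. The set $\Gamma(u)$ is the set $\Gamma$ that Eve picks in $X_{\kappa(u)}$: the diamonds produce each member, and only members can be produced. This gives (L2). The box supplies an outer child for every successor, and the priorities of the $X_\kappa$ give (L3).
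\end{proof}

\begin{lemma}\label{lem:complete}
If $K,s\models\varphi$, then a legal composite covers $(K,s)$.
\end{lemma}
\begin{proof}
Let $T$ be the unravelling of $K$ from $s$. By Lemma~\ref{lem:plain}, we may identify $T$ with the tree generated by a plain goal state $x$ of a ranked answer set $\M$. Start with the piece $t(\M,x)$. Whenever a node is a copy of $w\in T$ with colour $(\tp(w),Z)$, attach to it by outer edges a fresh copy of $t(\M,w,Z,y)$ for each child $y$ of $w$. Continue in the new pieces.

Conditions (L1) and (L2) hold by definition. The nodes at which a path takes outer edges are copies of elements $w_0,w_1,\dots$, and their colours satisfy $Z_{n+1}=\step(Z_n,w_n,w_{n+1})$. So Lemma~\ref{lem:clear} gives (L3). The projection to $T$, followed by the projection to $K$, is the required map.
\end{proof}

\begin{lemma}\label{lem:sound}
If a legal composite covers $(K,s)$, then $K,s\models\varphi$.
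\end{lemma}
\begin{proof}
Let the legal composite $D$ cover $(K,s)$ via $h$, and suppose that $\mathcal N$ accepts $(K,s)$. We construct an open answer set with a goal state accepted by $\mathcal N$, contradicting (S).

\emph{Step 1: a legal composite with a run of $\mathcal N$.} Fix a winning strategy for Eve in the game of $\mathcal N$ on $K$. We build a composite $D'$ from the root down. Each node is a copy of some $u\in D$, together with a play that follows the strategy and ends in a position $(h(u),q)$. We give that node the state $r=q$. Suppose Eve's next move has state set $H'$ and relation $W$. Copy each inner child $y$ of $u$ once, extending the play by some pair $(h(y),q')\in W$. Copy each outer child $y$ once for every pair $(h(y),q')\in W$.

Since the outer children map onto the successors of $h(u)$, the new children carry exactly the states in $H'$. Every infinite path of $D'$ satisfies the parity condition. The pieces of $D'$ are copies of pieces of $D$, every node keeps its set $\Gamma$, and paths project to paths. So $D'$ is legal. Let $H(u)$ be the set of states on the outer children of $u\in D'$. Then $(r,H)$ is a partial run on each piece of $D'$.

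\emph{Step 2: replacing the pieces.} We build a tree amalgam, and \emph{match} certain pieces $t$ inside its patches with pieces $t'$ of $D'$ of the same profile. For each match, we choose a partial run $(r,H)$ on $t$ with the same summary as the one on $t'$. For each node $y$ of $t$, we then choose a \emph{twin} $y'$ in $t'$ with
\[
(\kappa(y),H(y),m(y))=(\kappa(y'),H(y'),m(y')).
\]

By (L1), some piece $t(\M,x)$ has the profile of the root piece of $D'$. Take $\M$ as the root patch and match these two pieces.

Now let $y$ be any node of a matched piece, with colour $(\tau,Z)$ and twin $y'$. By (L2), there are a ranked answer set $\M_y$ and a plain state $x_y$ of type $\tau$ in it with $\Gamma(\M_y,x_y,Z)=\Gamma(y')$. For each outer child $z$ of $y'$, attach a copy $i$ of $\M_y$ with entry $x_y$ and port $y$, and put $Z_i=Z$. Match every piece $t(\M_y,x_y,Z,w)$ of this copy with a piece of equal profile rooted at an outer child of $y'$. Do so in such a way that the piece rooted at $z$ is used at least once. Both requirements can be met because the two sets of profiles are equal. Repeat this for the nodes of the newly matched pieces.

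\emph{Step 3: the union is an open answer set.} Entries and ports have equal types. By plainness, no port is a constant or the entry of the patch in which it lies. So we have a tree amalgam. The colouring of the pieces gives the first condition of Theorem~\ref{th:glue}.

An infinite branch of patches determines ports $y_0,y_1,\dots$, where $y_{n+1}$ lies in a piece attached at $y_n$. By construction, $y'_{n+1}$ lies in a piece rooted at an outer child of $y'_n$. Hence
\begin{equation}\label{eq:twins}
\text{some path of }D'\text{ takes its outer edges exactly at }y'_0,y'_1,\dots.
\end{equation}
By (L3), infinitely many $y'_n$ have a clear colour, and so do the corresponding $y_n$. Thus Theorem~\ref{th:glue} applies. The union is an open answer set, and $x$ is a goal in it.

\emph{Step 4: $\mathcal N$ accepts at $x$.} A node $y$ of a matched piece lies only in its own patch and in the patches attached at $y$. Its successors in the union are therefore its children in its own piece and the roots of the pieces attached at $y$. In particular, the states reachable from $x$ are the nodes of the matched pieces. Summaries record the state at the root, so the attached roots carry exactly the states in $H(y')=H(y)$. Hence $r$ obeys $\Delta$ at every node.

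An infinite path from $x$ that ends up in one piece satisfies the parity condition, by the definition of a partial run. Any other infinite path leaves its successive pieces at ports $y_0,y_1,\dots$. Its greatest priority in the $n$-th piece is $m(y_n)=m(y'_n)$, as on the path in (\ref{eq:twins}). So it too satisfies the parity condition. Eve wins by following $r$.
\end{proof}

\begin{theorem}\label{th:main}
For a sentence $\varphi$ of the modal $\mu$-calculus, the following are equivalent over countable structures.
\begin{enumerate}
\item A GgP defines $\varphi$.
\item An LGgP defines $\varphi$.
\item $\varphi$ is equivalent to a box-B\"uchi automaton.
\end{enumerate}
\end{theorem}
\begin{proof}
Every GgP is an LGgP. Lemmas~\ref{lem:automaton}, \ref{lem:complete} and~\ref{lem:sound} show that (2) implies (3). Theorem~\ref{th:upper} shows that (3) implies (1).
\end{proof}

\section{Fairness and Other Path Properties}\label{sec:paths}

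The property $\mathsf{AFG}\,p$ is expressed by $\mu X.\nu Y.\,(p\land\Box Y)\lor\Box X$, whose standard translation is a $\mu$GF formula. We first show that every attempt to define it fails on a finite structure. For this we glue patches in a ring.

\begin{theorem}\label{th:afg}
No LGgP defines $\mathsf{AFG}\,p$. This remains true if (S) and (C) are restricted to finite structures, and also if they are further restricted to open answer sets with finite universes.
\end{theorem}
\begin{proof}
Let $P$ be an LGgP satisfying (C) for finite structures, and let $m$ exceed the number of its types. Take states $a_i,b_i,c_i$ for $1\le i\le m$, with edges
\[
a_i\to b_i,\qquad b_i\to c_i,\qquad c_i\to b_i,\qquad b_i\to a_{i+1}\quad(i<m).
\]
Let $p$ hold everywhere except at the $a_i$. All states satisfy $\mathsf{AFG}\,p$. Apply (C) to $|C|+1$ disjoint copies of this structure. We obtain a ranked answer set $\M$ containing a copy in which all states are goals and none is a constant. Choose $i<j$ with $\tp(a_i)=\tp(a_j)$. Choose a walk $u_0,\dots,u_\ell$ from $a_i$ to $a_j$ that visits $b_i$ more than $|E|$ times. Consecutive states on it are distinct, and $\ell\ge4$.

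For each $n\in\mathbb Z$, take a copy of $\M$. Call $u_{n\bmod\ell}$ its left element and $u_{(n\bmod\ell)+1}$ its right element. Identify the right element of copy $n$ with the left element of copy $n+1$. This \emph{line} is a tree amalgam with root $0$ and two branches. A thread along either branch would, over one full period, give patterns $e_0,\dots,e_\ell\in E$ such that $\rho(e_k[u_k])$ is strictly monotone in $k$. But two visits to $b_i$ have the same pattern. So, by Lemma~\ref{lem:thread}, the line has no infinite $\succ$-descending sequence.

Now make the same identifications with $n\in\mathbb Z/\ell\mathbb Z$. This \emph{ring} satisfies (P1) by equality of types. Each element outside $C$ lies in one patch or in two adjacent ones, so $\ell\geq4$ gives (P2).

The line projects onto the ring. Suppose that an item $\tilde a$ of line patch $n_0$ projects to $a$, and that $a\succ b$ in ring patch $n$. Then $\tilde a$ lies in a line patch congruent to $n$. This is clear if $n\equiv n_0$ or if $a$ is over $C$. Otherwise $n\equiv n_0\pm1$, and the only argument of $a$ outside $C$ is the element shared by those two patches, so $\tilde a$ lies in patch $n_0\pm1$. Thus every $\succ$-step lifts to the line, and the ring has no infinite descending sequence either.

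By Lemma~\ref{lem:union}, the union of the ring is an open answer set. Its shared elements outside $C$ form a $\lit{next}$-cycle through a copy of $a_i$, which is a goal state where $p$ fails. This violates (S). The union has finitely many states, and its universe is finite if that of $\M$ is.
\end{proof}

For $L\subseteq\Sigma^\omega$, let $\mathsf A L$ be the property that every infinite path from the given state spells a word in $L$. We do not assume that $L$ is regular. A \emph{regular safety language} is the set of words on which some finite automaton has an infinite run. By the subset construction and K\"onig's lemma, that automaton can be taken deterministic, with a partial transition function.

\begin{theorem}\label{th:paths}
Let $L\subseteq\Sigma^\omega$. Over countable structures:
\begin{enumerate}
\item $\mathsf AL$ is definable by an LGgP iff it is definable by a GgP iff a deterministic B\"uchi automaton recognizes $L$.
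\item $\mathsf AL$ is definable by an LGP iff it is definable by a GP iff $L$ is a regular safety language.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a deterministic automaton for $L$ with transitions $(q,a)\mapsto q\cdot a$, put $\delta(q)=\bigvee_a(\hat a\land\Box(q\cdot a))$, omitting undefined transitions and turning subformulas into states. In the B\"uchi case, give the accepting states priority $2$ and all other states priority $1$. In the safety case, use priority $0$ throughout. Theorem~\ref{th:upper} gives the required GgP or GP.

Conversely, let the LGgP $P$ define $\mathsf AL$. We define a nondeterministic B\"uchi word automaton $\mathcal W$ whose states are the colours. In state $(\tau,Z)$ it reads the letter $\{p\mid p(*)\in\tau\}$. Its initial states are the colours $(\tp(x),E)$, for goal states $x\notin C$ of ranked answer sets. It has the transitions
\[
(\tp(x),Z)\ \longrightarrow\ (\tp(y),\step(Z,x,y))
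\]
for all $Z\subseteq E$ and all edges $x\to y$ between distinct states outside $C$ in a ranked answer set. Its accepting states are the clear colours.

A run of $\mathcal W$ yields a tree amalgam with a single branch. The root patch witnesses the initial state, and each later patch witnesses one transition $x\to y$. Its entry is $x$, and $y$ is the port for the next patch; the first port is the goal state. In the union, a path from the goal state spells the word that was read. If the run is accepting, Theorem~\ref{th:glue} and (S) put this word in $L$.

On the other hand, let $T$ be a tree structure all of whose paths from the root lie in $L$. By Lemmas~\ref{lem:plain} and~\ref{lem:clear},
\begin{equation}\label{eq:colouring}
T\text{ can be coloured so that every path from the root is an accepting run of }\mathcal W.
\end{equation}
Taking single paths for $T$, we see that $\mathcal W$ recognizes $L$. If $P$ is an LGP, then by Lemma~\ref{lem:union} every infinite run of $\mathcal W$ reads a word of $L$. This proves (2).

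For (1) we finish with a pumping argument of the kind used in \cite{Rabin,KSV}. Suppose that no deterministic B\"uchi automaton recognizes the regular language $L$. By Landweber's theorem \cite{Landweber}, a deterministic Muller automaton for $L$ then has a reachable accepting loop contained in a rejecting loop. So there are non-empty finite words $u,v,w$ such that $uz_1z_2\cdots$, with all $z_n\in\{v,w\}$, is in $L$ iff only finitely many $z_n$ are $w$.

Let $m=|\Col|\cdot|v|$. Form a tree that first spells $u$, and then repeatedly branches into a block $v$ and a block $w$. Omit the option $w$ once it has been taken $m$ times. All paths lie in $L$, so we may colour the tree as in (\ref{eq:colouring}). Follow $v$-blocks until one of them contains a clear node. Finish that block, take one $w$-block, and repeat. This finds $m+1$ clear nodes separated by $w$-blocks. Two of them have the same colour and the same position within $v$. Repeating the segment between them gives an accepting run on a word with infinitely many $w$-blocks, a contradiction.
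\end{proof}

\begin{example}
The language of $\mathsf F\,p$ is not a safety language, so no LGP defines $\mathsf{AF}\,p$. The generalized literal in our opening example is therefore unavoidable. With generalized literals, $\mathsf A(\mathsf{GF}\,p\lor\mathsf G\,q)$ is definable. The formula $\mathsf A(\mathsf{GF}\,q\Rightarrow\mathsf F\,p)$, which is $\mathsf{AF}\,p$ under one fairness constraint, is not: on words without $p$, its path formula says $\mathsf{FG}\,\neg q$. Since Landweber's criterion is effective, one can decide for any linear temporal logic formula $\psi$ whether a GgP defines $\mathsf A\psi$.
\end{example}

\section{Conclusions and Directions for Further Research}\label{sec:concl}

Within the modal $\mu$-calculus, the simulation of CTL by guarded open answer set programs extends exactly to the box-B\"uchi properties. One constant and ordinary guards suffice to reach this limit. Loose guards and arbitrary countable extensions of the universe do not pass it. For properties of all paths, generalized literals raise the limit from regular safety languages to deterministic B\"uchi languages.

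We do not know whether one can decide if an arbitrary $\mu$-calculus sentence has a box-B\"uchi automaton. The characterizations also rely on infinite structures. For finite structures we have shown that $\mathsf{AFG}\,p$ is not definable, but we have not determined the whole definable class.

The programs of Section~\ref{sec:upper} use predicates whose arity grows with the automaton. It remains open which sentences are definable with a fixed arity, as in the bound programs of \cite{HVV}, and which sentences beyond path properties are definable without generalized literals.

\end{document}
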